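\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{\bfseries When One Noisy Agent Brings All the Others to Exact Consensus in Hegselmann-Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise injected into one agent can remove the disagreement of a Hegselmann-Krause (HK) system, but the known guarantees require noise no stronger than the confidence threshold $\epsilon$. This paper determines what happens to the other agents when that restriction is dropped. Opinions lie in $\R^d$, and the noise is i.i.d.\ with a density that is bounded below near the origin and is $O((1+|x|)^{-d-6})$. On the line and in the plane, every symmetric noise of this class, such as Gaussian noise of any variance, almost surely brings all noise-free agents to exactly the same opinion in finite time. We then find all noises of the class that do so for every group size and initial state. The mean must vanish, and either $d\le2$ and the random walk of the noise first returns to the confidence ball at a position of mean zero, or $d=1$ and the noise is bounded by $\epsilon$ on one side. In particular, skewed noise of mean zero can drive clusters apart forever. For zero-mean noise on the line, we determine exactly which sequences of cluster sizes can survive, and the exact group size at which the intervention can start to fail.
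\end{abstract}

\textbf{Keywords}: Exact consensus, noise intervention, Hegselmann-Krause model, opinion dynamics, random walk

\section{Introduction}

Bounded confidence models explain how disagreement can last in a group whose members only ever compromise. In the Hegselmann-Krause (HK) model \cite{HK}, each agent moves to the average of the opinions within a confidence threshold $\epsilon$ of its own. The opinions freeze in finite time, often in several clusters that no longer communicate \cite{BHT}. A basic control problem is to reunite such a group while acting on few agents and observing none.

Random noise offers a solution. Su, Chen and Hong \cite{SCH} proved that weak noise on all agents synchronizes the HK model on a bounded interval. Su, Chen and Yu \cite{SCY} then proposed to disturb a single agent. For a divided group of $n$ agents on the real line, they proved that uniform noise of strength at most $\epsilon/2n$, applied in an extreme cluster, removes the disagreement. They conjectured that the critical strength is $\epsilon$. On the interval $[0,1]$ this critical value was established for zero-mean noise in \cite{SCYC}. When all agents are noisy, the real line was treated in \cite{SGCC}. For noise bounded by $\epsilon/2$ on all agents, \cite{SJYC} shows that synchronization in $\R^d$ is almost sure for $d\le2$ and can fail for $d\ge3$.

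These guarantees all exclude Gaussian noise, however small its variance. Yet with one noisy agent, the known failure above the critical strength says only that this agent keeps leaving the group. It says nothing about the other $n-1$ agents, whose agreement is the purpose of the intervention. Their fate is not obvious, because the mechanism behind the earlier proofs disappears. The noisy agent no longer carries its cluster along until it meets the next one. It wanders alone and displaces each cluster it touches, and these displacements can widen the gaps as well as close them.

In this paper we settle the question in $\R^d$, for i.i.d.\ noise whose density is bounded below near the origin and is $O((1+|x|)^{-d-6})$. For zero-mean noise and $d\le2$, the deciding quantity is the mean position $\beta$ at which the random walk of the noise first returns to the confidence ball. If $\beta=0$, as it is for every symmetric noise, the noise-free agents almost surely reach \emph{exact} consensus in finite time, whatever the noise strength and the initial state. If $\beta\ne0$, clusters drift at speeds that depend on their sizes. On the line we find all sequences of sizes that can then stay apart forever. Together with a construction in the plane, this gives a necessary and sufficient condition for one noisy agent to unite every group.

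The closest probabilistic work known to us is that of Burdzy \cite{Bur}, who proves scaling limits for two balls pushed by a Brownian particle. Here we need recurrence for any number of clusters, and in the plane this is a borderline property that a scaling limit does not decide. We use Lyapunov functions of Lamperti type \cite{Lam,MPW} and the potential kernel method for recurrent walks \cite{Spi}. The main new step is to correct these functions for the position of the noisy agent, in a way that works even when the gaps have very different scales. Close encounters are handled with the HK energy of \cite{RMF} and with the device of treating noise as a control \cite{Che,SCYC}.

Section \ref{sec:form} sets up the model. Section \ref{sec:bal} proves exact consensus when $\beta=0$, Section \ref{sec:line} classifies the surviving clusters on the line, and Section \ref{sec:crit} derives the general criterion. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

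\section{Preliminaries and Formulation}\label{sec:form}

Consider $n\ge3$ agents with opinions $x_i(t)\in\R^d$, and let $|\cdot|$ denote the Euclidean norm or the cardinality of a set. The HK map $\Phi$ is given by
\[
\Phi_i(x)=\frac1{|\mathcal N_i(x)|}\sum_{j\in\mathcal N_i(x)}x_j,\qquad \mathcal N_i(x)=\{j:|x_j-x_i|\le\epsilon\}.
\]
As in \cite{SCY}, only agent 1 receives noise:
\begin{equation}\label{model}
x_i(t+1)=\Phi_i(x(t))+I_{\{i=1\}}\xi(t+1).
\end{equation}
\emph{Throughout the paper}, the $\xi(t)$ are independent copies of a random vector $\xi$ with a density $p$ such that
\begin{equation}\label{ass}
\inf_{|x|\le\delta_0}p(x)>0\ \text{ for some }\delta_0>0,\qquad \sup_x\,(1+|x|)^{d+6}p(x)<\infty .
\end{equation}

\begin{defn}
Agents $2,\dots,n$ are called \emph{regular}. A \emph{cluster} is a maximal set of regular agents with the same opinion, and its \emph{size} is the number of these agents. Let
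\[
T=\inf\{t:x_2(t)=\dots=x_n(t)\}.
\]
If $P\{T<\infty\}=1$, we say that the regular agents almost surely (a.s.) reach \emph{exact consensus} in finite time.
\end{defn}

Clusters can merge but never split. Hence exact consensus is permanent, and the partition into clusters is eventually constant. We call its blocks the \emph{final clusters}. A final cluster is \emph{active} if it is a neighbor of agent 1 infinitely often.

Let $S_t=\xi(1)+\dots+\xi(t)$ and $B=\{r:|r|\le\epsilon\}$. Suppose for the rest of this section that $d\le2$ and $\E\xi=0$. By the Chung-Fuchs theorem \cite{CF} and (\ref{ass}), $S_t$ a.s.\ visits every ball infinitely often.

\begin{defn}
Let $\tau=\inf\{t\ge1:S_t\in B\}$. The \emph{return bias} of the noise is $\beta=\E S_\tau$. The noise is \emph{balanced} if $\beta=0$.
\end{defn}

Symmetric noise, for which $\xi$ and $-\xi$ have the same law, is balanced. So is zero-mean noise bounded by $\epsilon$, since then $\tau=1$.

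In all lemmas and proofs, and in the following construction, we rescale so that $\epsilon=1$. Take $k\ge2$ clusters with sizes $m_a$ and opinions $y_a$, numbered from left to right if $d=1$, and put
\[
\theta_a=\frac1{m_a+1},\qquad G_{ab}=|y_a-y_b|,\qquad G_a=\min_{b\ne a}G_{ab}.
\]
While the clusters are far apart, they move only when agent 1 touches them. We record these moments in the \emph{contact chain}, whose state $(y,c)$ consists of the opinions and the cluster contacted last. From $(y,c)$, run a fresh walk $y_c+S_t$, $t\ge1$, until it first lands in one of the balls $y_e+B$, say at $y_e+H$. The next state is $(y',e)$, where
\begin{equation}\label{contact}
y'_e=y_e+\theta_eH,\qquad y'_a=y_a\quad(a\ne e).
\end{equation}
This agrees with (\ref{model}), because agent 1 also averages to $y_e'$ before its next noise is added. The chain is stopped as soon as some gap is at most $L$, where $L\ge10$ is a parameter. It \emph{escapes} if it is never stopped and all gaps tend to infinity. In the chain, a cluster is active if it is contacted infinitely often.

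\section{Exact consensus under balanced noise}\label{sec:bal}

Our first main result places no bound on the noise strength.

\begin{thm}\label{thm:bal}
Let $d\in\{1,2\}$, and let the noise satisfy (\ref{ass}), $\E\xi=0$ and $\beta=0$. Then for every $n$ and every $x(0)$, the regular agents of (\ref{model}) a.s.\ reach exact consensus in finite time. In particular, this holds for every symmetric noise satisfying (\ref{ass}) and every $\epsilon>0$.
\end{thm}

\begin{rem}
After time $T$, agent 1 meets the remaining cluster by recurrence. If $|\xi|\le\delta\le\epsilon$, all $n$ opinions stay within $\delta$ of one another from the next step on. This recovers, for neutral noise, the range conjectured in \cite{SCY}. If $P\{|\xi|>\epsilon\}>0$, agent 1 leaves the cluster infinitely often, in line with \cite{SCYC}. For balanced noise, the critical strength $\epsilon$ therefore concerns agent 1 alone.
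\end{rem}

The proof rests on three lemmas, in all of which $d\le2$ and $\E\xi=0$. The first reduces the problem to the contact chain.

\begin{lem}\label{lem:red}
(a) A.s.\ on $\{T=\infty\}$, some final cluster is active, and $G_{ab}\to\infty$ whenever $a$ is active and $b\ne a$.

(b) Suppose that with positive probability the system has a given family of at least two final clusters (in a given order if $d=1$) and a given set $I$ of active ones. Let $I'\supseteq I$ be a subfamily with $|I'|\ge2$ and $|I'\setminus I|\le1$. Then for every $L$, the contact chain of the clusters in $I'$ has an initial state from which, with positive probability, it escapes and has active set $I$.
\end{lem}

The second lemma concerns the random walk alone. Write $\Pi f(r)=\E f(r+\xi)$, and call $f$ \emph{harmonic} at $r$ if $\Pi f(r)=f(r)$. Let $\nu_r$ be the law of the first point of $r+S_t$, $t\ge0$, that lies in $B$. Let $h(r)$ be its mean, and let $\nu$ be the law of $S_\tau$. Then $\nu_r$ and $h(r)$ are harmonic off $B$, and
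\[
\nu_r=\delta_r,\quad h(r)=r\quad(r\in B),\qquad \E\nu_\xi=\nu,\qquad \Pi h(0)=\beta .
\]
Put $\langle r\rangle=1+|r|$, $\Delta_wf(r)=f(r+w)-f(r)$ and, for real $r$, $r^\pm=\max(\pm r,0)$. The total variation norm is denoted by $\|\cdot\|$.

\begin{lem}\label{lem:pot}
The following hold uniformly in $r$ and in $|v|,|w|\le1$.

(a) $\|\nu_{r+w}-\nu_r\|\le C\langle r\rangle^{-2}$. For $r\neq0$ the limit $\pi(r)=\lim_{s\to\infty}\nu_{sr}$ exists, and $\|\nu_r-\pi(r)\|\le C\langle r\rangle^{-1}$. It depends only on the sign of $r$ if $d=1$, and is constant if $d=2$.

(b) If $d=2$, there is a function $A$, zero on $B$ and harmonic off $B$, with
\[
|\Delta_wA(r)|\le C\langle r\rangle^{-1},\qquad |\Delta_v\Delta_wA(r)|\le C\langle r\rangle^{-2}.
\]
The number $\kappa=\Pi A(0)$ is positive if $P\{|\xi|>1\}>0$.

(c) If $d=1$, the limits $\kappa_\pm=\lim_{t\to\infty}\E[S_t^\pm;\tau>t]$ exist and are finite. Moreover $\beta=\kappa_--\kappa_+$, and $\kappa_\pm>0$ if and only if $P\{\pm\xi>1\}>0$. There is a function $A_+$, zero on $B$ and harmonic off $B$, with $\Pi A_+(0)=\kappa_+$ and
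\[
A_+(r)=r^++O(1),\qquad \Delta_wA_+(r)=wI_{\{r>0\}}+O(\langle r\rangle^{-2}).
\]
\end{lem}

Both lemmas are proved in the Appendix. The third lets us compute drifts without knowing which cluster is contacted next. A \emph{test function} is a measurable function $V(y,z)$ that is harmonic in $z$ outside $\bigcup_a(y_a+B)$, and is bounded when $y$ ranges over a bounded set with all gaps at least $L-1$. The variable $z$ stands for the opinion of agent 1. With $y'$ as in (\ref{contact}), put
\[
\bar V(y,c)=\E V(y,y_c+\xi),\qquad \J V=\bar V(y',e)-V(y,y_e+H).
\]
We call $\J V$ the \emph{jump} of $V$ at a contact with $e$. It is a deterministic function of $(y,e,H)$.

\begin{lem}\label{lem:test}
In one step of the contact chain, the expected increment of $\bar V$ equals the expectation of $\J V$. In particular, if $\J V\le0$ whenever all gaps exceed $L$, then $\bar V$ is a supermartingale along the stopped chain.
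\end{lem}
\begin{proof}
The process $V(y,y_c+S_t)$, $t\ge1$, stopped at the next contact, is a bounded martingale. Hence $\bar V(y,c)=\E V(y,y_e+H)$.
\end{proof}

All our test functions are built from terms $f(z-y_a)$ with $f$ harmonic off $B$. Their jumps obey two rules.
\begin{itemize}
\item At a contact with $a$, the term passes from $f(H)$ to $\Pi f(0)$.
\item At a contact with $e\ne a$, it passes from $f(y_e-y_a+H)$ to $f(y_e-y_a+\theta_eH)$. These arguments differ by at most 1 and have length $G_{ae}+O(1)$.
\end{itemize}
Constants below may depend on the noise, the cluster sizes and fixed auxiliary functions. They never depend on $L$ or on the opinions.

\medskip
\noindent\emph{Proof of Theorem \ref{thm:bal}.}
By Lemma \ref{lem:red}, it suffices to show that for any sizes and large $L$ the contact chain a.s.\ does not escape. If $|\xi|\le1$ a.s., the same cluster is contacted at every step and performs a recurrent random walk, so there is no escape. Assume from now on that $P\{|\xi|>1\}>0$.

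\emph{Step 1: one pair of clusters.} The law $\nu$ has mean zero, and its covariance matrix $\Gamma$ is positive definite by (\ref{ass}). For large $|g|$ and $G$, define
\[
\begin{array}{lll}
F(g)=\log|g|,&\omega(G)=G^{-2}&\text{if }d=1,\\[2pt]
F(g)=\log\log(g^{\top}\Gamma^{-1}g),&\omega(G)=(G\log G)^{-2}&\text{if }d=2.
\end{array}
\]
The derivatives of $F$ of order $j=1,2,3$ are $O(|g|^{-j})$. The trace of $\Gamma\nabla^2F$ equals $-\Gamma/g^2$ if $d=1$. If $d=2$, it equals $-4/(q\log^2q)$, where $q=g^\top\Gamma^{-1}g$. Taylor's formula therefore gives $c_1>0$ such that, for large $|g|$ and every $a$,
\begin{equation}\label{gain}
\int F(g\pm\theta_au)\,\nu(du)\le F(g)-c_1\omega(|g|).
\end{equation}

Fix a pair $a<b$. Let $\pi_a=\pi(y_b-y_a)$ and $\pi_b=\pi(y_a-y_b)$; these measures do not change along the chain. With $g=y_a-y_b$, write
\[
[\mu,\mu']=\iint F(g+\theta_au-\theta_bv)\,\mu(du)\,\mu'(dv),
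\]
and define the test function
\[
V_{ab}=[\nu_{z-y_a},\pi_b]+[\pi_a,\nu_{z-y_b}]-[\pi_a,\pi_b]=F(g)+O(1).
\]

Consider a contact with $a$, and let $g'=g+\theta_aH$. The first term passes from
\[
\int F(g'-\theta_bv)\,\pi_b(dv)\quad\text{to}\quad\iint F(g'+\theta_au-\theta_bv)\,\nu(du)\,\pi_b(dv).
\]
By (\ref{gain}), it falls by at least a constant times $\omega(G_{ab})$. The other two terms add up to $[\pi_a,\nu_{z-y_b}-\pi_b]$. By Lemma \ref{lem:pot}(a), the signed measure $\nu_{z-y_b}-\pi_b$ has norm $O(G_{ab}^{-1})$ and changes by $O(G_{ab}^{-2})$. It has mass zero, so we may subtract $F(g)$ from the integrand. The integrand is then $O(G_{ab}^{-1})$ and changes by $O(G_{ab}^{-2})$. These two terms thus contribute $O(G_{ab}^{-3})=o(\omega(G_{ab}))$. A contact with $b$ is symmetric.

At a contact with $e\notin\{a,b\}$ only the measures change, and the same subtraction gives
\[
|\J V_{ab}|\le CG_{ab}^{-1}(G_{ae}^{-2}+G_{be}^{-2}).
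\]
Let $V^0=\sum_{a<b}V_{ab}$. For large $L$, at a contact with any cluster $e$ we obtain
\begin{equation}\label{V0}
\J V^0\le-c_2\,\omega(G_e)+C_2Q_e,\qquad Q_e=\sum_{a\ne e}\sum_{b\ne a}G_{ab}^{-1}G_{ae}^{-2},
\end{equation}
with $c_2>0$. Note that $Q_e\le CG_e^{-2}/L$. If $d=1$, it follows that $V=V^0$ has nonpositive jumps for large $L$, and we go to Step 3.

\emph{Step 2: a second correction in the plane.} If $d=2$, then $Q_e$ can exceed $\omega(G_e)$ when $e$ is very far from a comparatively close pair. We add a function that moves this loss to the contacts with that pair, where it can be absorbed. For $b,c\ne a$, with $b=c$ allowed, set
\[
D_{ac}=A(z-y_a)-A(z-y_c),\qquad w_{abc}=G_{ab}^{-1}G_{ac}^{-2},\qquad W=\sum_a\sum_{b,c\ne a}w_{abc}D_{ac}.
\]
Summing the bounds of Lemma \ref{lem:pot}(b) along the segment from $z-y_a$ to $z-y_c$ gives
\begin{equation}\label{Dbound}
|D_{ac}|\le C\log G_{ac}\quad\text{for all }z.
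\end{equation}
Thus $W$ is a bounded test function. At a contact with a cluster $e$ such that $G_{ae}>2G_{ac}$, the same summation gives
\begin{equation}\label{Dfar}
|\bar D_{ac}(y',e)|\le CG_{ac}/G_{ae},\qquad|\J D_{ac}|\le CG_{ac}/G_{ae}^2 .
\end{equation}
At every contact, the two jump rules give
\begin{equation}\label{Djump}
\J D_{ac}=\kappa I_{\{e=a\}}-\kappa I_{\{e=c\}}+O(1/L).
\end{equation}

Let $w$ and $w'$ be the values of $w_{abc}$ before and after the contact. Then
\[
\J(wD_{ac})=w\,\J D_{ac}+(w'-w)\bar D_{ac}(y',e).
\]
There are three cases.

(i) $e=c$. Here $|w'-w|\le Cw/G_{ac}$, so the jump is $w_{abe}(-\kappa+O(L^{-1}\log L))$. The weights $w_{abe}$ add up to $Q_e$.

(ii) $e=a$. The jump is at most $Cw\log G_{ac}\le CG_e^{-3}\log G_e$.

(iii) $e\notin\{a,c\}$. If $G_{ae}\le2G_{ac}$, then $w\le4w_{abe}$ and we use (\ref{Djump}). Otherwise we use (\ref{Dfar}). Either way $w|\J D_{ac}|\le Cw_{abe}/L\le CQ_e/L$. The weight changes only if $e=b$, and then by at most $CG_{ae}^{-2}G_{ac}^{-2}$. In the same two subcases, (\ref{Dbound}) and (\ref{Dfar}) give $G_{ac}^{-2}|\bar D_{ac}(y',e)|\le C/G_{ae}$. So the change of weight contributes at most $CG_e^{-3}$.

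For large $L$ these cases yield
\[
\J W\le-\tfrac12\kappa Q_e+CG_e^{-3}\log G_e .
\]
Let $V=V^0+(2C_2/\kappa)W$. By (\ref{V0}), for large $L$,
\[
\J V\le-c_2(G_e\log G_e)^{-2}+CG_e^{-3}\log G_e\le0 .
\]

\emph{Step 3: conclusion.} In both dimensions, $\bar V=\sum_{a<b}F(y_a-y_b)+O(1)$ is bounded below, and it is a supermartingale by Lemma \ref{lem:test}. It therefore a.s.\ has a finite limit. Since $F(g)\to\infty$ as $|g|\to\infty$, escape has probability zero. \hfill$\Box$

\section{Surviving clusters on the line}\label{sec:line}

We now let $d=1$ and allow a nonzero return bias. Recall the constants
\[
\kappa_\pm=\lim_{t\to\infty}\E[S_t^\pm;\tau>t],\qquad\beta=\kappa_--\kappa_+ ,
\]
which measure how readily agent 1 gets far away from a cluster on either side. Call a sequence of sizes $(m_1,\dots,m_k)$, $k\ge2$, \emph{persistent} if
\begin{equation}\label{pers}
(\kappa_--\kappa_+)\big((m_a+1)\kappa_+-(m_{a+1}+1)\kappa_-\big)>0\qquad\text{for all }1\le a<k .
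\end{equation}
These are exactly the divisions that can last forever.

\begin{thm}\label{thm:line}
Let $d=1$, and let the noise satisfy (\ref{ass}) and $\E\xi=0$.

(a) For every $x(0)$, a.s.\ one of the following occurs. Either $T<\infty$, or the sizes of the final clusters, read from left to right, are persistent and all distances between these clusters tend to infinity.

(b) Suppose that the initial clusters have persistent sizes and that agent 1 shares the opinion of one of them. Then the probability that no two clusters ever merge tends to 1 as the smallest initial gap tends to infinity.
\end{thm}

\begin{cor}\label{cor:n}
Under the assumptions of Theorem \ref{thm:line}, if $\kappa_+=\kappa_-$ or $\kappa_+\kappa_-=0$, then $T<\infty$ a.s.\ for all $n$ and $x(0)$. Otherwise let $\varrho=\max(\kappa_+/\kappa_-,\kappa_-/\kappa_+)$. Then $T<\infty$ a.s.\ for all $x(0)$ if and only if
\[
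n\le2\varrho+1 .
\]
In that second case, a.s.\ on $\{T=\infty\}$ the number $k$ of final clusters satisfies $2\varrho^{k-1}<n-1$.
\end{cor}

The proofs use one family of test functions. For adjacent clusters $a$ and $b=a+1$, let $G=y_b-y_a$ and
\[
R=\frac{A_+(z-y_a)-A_+(z-y_b)-h(z-y_b)}{G}.
\]
By Lemma \ref{lem:pot}(c), $R$ is within $O(1/G)$ of $[0,1]$. It is near 0 when $z$ is to the left of the gap and near 1 when $z$ is to the right.

\begin{lem}\label{lem:U}
Let $f_a,f_b$ be smooth functions of $G$ with bounded difference, with first derivatives $O(G^{-1})$ and with second derivatives $O(G^{-2})$. The test function
\[
U=f_a+(f_b-f_a)R+\theta_bf_b'\,h(z-y_b)-\theta_af_a'\,h(z-y_a)
\]
satisfies, at a contact with $e$,
\[
\J U=O(G_e^{-2})+\begin{cases}-\theta_a\beta f_a'+\kappa_+(f_b-f_a)/G,&e=a,\\ \phantom{-}\theta_b\beta f_b'+\kappa_-(f_a-f_b)/G,&e=b,\\ \phantom{-}0,&\text{otherwise.}\end{cases}
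\]
\end{lem}
\begin{proof}
Let $e=a$, so that the new gap is $G'=G-\theta_aH$. The sum of the first and last terms of $U$ passes from $f_a(G')+O(G^{-2})$ to $f_a(G')-\theta_a\beta f_a'(G')$. The third term changes by $O(G^{-2})$. The quantity $GR$ passes from
\[
-A_+(H-G)-h(H-G)\quad\text{to}\quad\kappa_+-A_+(-G')-h(-G').
\]
It is thus $O(1)$ and changes by $\kappa_++O(G^{-2})$. Its coefficient $(f_b-f_a)/G$ changes by $O(G^{-2})$. This proves the first case.

Let $e=b$, so that $G'=G+\theta_bH$. Write the first two terms of $U$ as $f_b+(f_b-f_a)(R-1)$. The quantity $G(R-1)$ passes from
\[
A_+(G+H)-(G+H)\quad\text{to}\quad A_+(G')-G'-\kappa_+-\beta .
\]
It is $O(1)$ and changes by $-\kappa_-+O(G^{-2})$. The remaining terms are treated as before.

For any other $e$, the gap $G$ is unchanged, and $z-y_a$ and $z-y_b$ have the same sign. The linear parts of the increments of $A_+$ cancel, and Lemma \ref{lem:pot} bounds the rest by $O(G_e^{-2})$.
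\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:line}.}
If $\beta=0$, no sequence is persistent and Theorem \ref{thm:bal} applies. The statement is invariant under reflection of the line, so we may assume that $\beta>0$. Then $\kappa_->0$.

Consider the contact chain with arbitrary sizes. For $b=a+1$ put
\[
\Lambda_a=\beta(\theta_b\kappa_+-\theta_a\kappa_-).
\]
Condition (\ref{pers}) says that all $\Lambda_a$ are positive. Choose $s\in(0,1)$ so small that each number $\Theta_a=s(\Lambda_a-s\theta_a\theta_b\beta^2)$ is nonzero, and is positive whenever $\Lambda_a>0$. Let $U_a$ be the function of Lemma \ref{lem:U} with
\[
f_a=\lambda G^{-s},\quad f_b=\mu G^{-s},\qquad
\lambda=\frac{\kappa_++\kappa_-+s\theta_b\beta}{\Theta_a},\quad\mu=\frac{\kappa_++\kappa_--s\theta_a\beta}{\Theta_a}.
\]
These coefficients solve
\[
s\theta_a\beta\lambda+\kappa_+(\mu-\lambda)=-1,\qquad-s\theta_b\beta\mu+\kappa_-(\lambda-\mu)=-1 .
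\]
Hence $\J U_a=-G^{-1-s}I_{\{e\in\{a,b\}\}}+O(G_e^{-2})$. One of the gaps next to $e$ equals $G_e$. For large $L$, the bounded test function $V^1=\sum_aU_a$ therefore satisfies
\begin{equation}\label{V1}
\J V^1\le-\tfrac12G_e^{-1-s}.
\end{equation}
We draw three consequences, each for large $L$.

(i) \emph{Persistent sizes can survive.} In this case all the coefficients $\lambda,\mu$ are positive, so each $U_a$ lies between two positive multiples of $G^{-s}$. The positive supermartingale $\bar V^1$ starts below $C(\min_aG_a)^{-s}$, and it is at least $L^{-s}/C$ if the chain is stopped. The probability of ever stopping is thus at most $C^2(L/\min_aG_a)^s$, where the gaps are the initial ones. This proves (b).

(ii) \emph{Other sizes cannot escape.} Suppose that $\Lambda_a\le0$ for some $a$. Let $U^*$ be the function of Lemma \ref{lem:U} with $f_a=\log G$ and $f_b=\log G+\theta_b\beta/\kappa_-$. Then
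\[
\J U^*=\frac{\Lambda_a}{\kappa_-G}I_{\{e=a\}}+O(G_e^{-2})\le CG_e^{-2}.
\]
By (\ref{V1}), $\bar V^1+\bar U^*=\log G+O(1)$ is a supermartingale. It is bounded below, so a.s.\ $G$ does not tend to infinity.

(iii) \emph{For persistent sizes, a.s.\ on escape all clusters are active.} Persistence forces $\kappa_\pm>0$. Lemma \ref{lem:U} with $f_a=0$ and $f_b=1$, together with (\ref{V1}), gives
\[
\J(V^1-R)\le-\kappa_+G^{-1}I_{\{e=a\}}+CI_{\{e=b\}} .
\]
Fix $j$, and apply Lemma \ref{lem:test} from step $j$ up to and including the next contact with $b$, or until the chain stops. Since $V^1-R$ is bounded, the sum of $1/G$ over the contacts with $a$ in this period has finite expectation. Before the contact with $b$, the gap $G$ changes only at contacts with $a$, and by at most 1 each time. Infinitely many such contacts would make the sum diverge. As $j$ is arbitrary, a.s.\ $b$ is active if $a$ is. The function $V^1+R$ gives the converse. Some cluster is active, so all are.

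We can now prove (a). Suppose that with positive probability $T=\infty$ and some final cluster is not active. Apply Lemma \ref{lem:red}(b), with $I'$ consisting of the active clusters and one other. The resulting chain escapes with an inactive cluster, which contradicts (ii) or (iii). Hence all final clusters are active, and all gaps diverge by Lemma \ref{lem:red}(a). Lemma \ref{lem:red}(b) with $I'=I$, together with (ii), shows that the sizes are persistent. \hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{cor:n}.}
If $\kappa_+=\kappa_-$ or $\kappa_+\kappa_-=0$, the left side of (\ref{pers}) is never positive. Otherwise assume by reflection that $\kappa_->\kappa_+$. Then (\ref{pers}) reads $m_a+1>\varrho(m_{a+1}+1)$. A persistent sequence therefore satisfies $n-1\ge m_1+1>2\varrho^{k-1}\ge2\varrho$. Conversely, if $n-1>2\varrho$, then $(n-2,1)$ is persistent. \hfill$\Box$

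\section{Criterion for the elimination of disagreement}\label{sec:crit}

We can now say which noises are guaranteed to work.

\begin{thm}\label{thm:crit}
Let $d\ge1$, and let the noise satisfy (\ref{ass}). The regular agents of (\ref{model}) a.s.\ reach exact consensus in finite time, for every $n\ge3$ and every $x(0)$, if and only if $\E\xi=0$ and at least one of the following holds:
\begin{enumerate}
\item $d\le2$ and $\beta=0$;
\item $d=1$, and either $\xi\le\epsilon$ a.s.\ or $\xi\ge-\epsilon$ a.s.
\end{enumerate}
\end{thm}

The missing ingredient is that every unbalanced noise can fail in the plane.

\begin{prop}\label{prop:plane}
Let $d=2$, and let the noise satisfy (\ref{ass}), $\E\xi=0$ and $\beta\ne0$. Take $k\ge2$ clusters of pairwise different sizes $m_a$, and put $v_a=\beta/(k(m_a+1))$. Start cluster $a$ at $Nv_a$, and let agent 1 share the opinion of one cluster. With probability tending to 1 as $N\to\infty$, no two clusters ever merge and all gaps tend to infinity.
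\end{prop}
\begin{proof}
Since $\beta\ne0$, we have $P\{|\xi|>1\}>0$ and so $\kappa>0$. Estimates (\ref{Dbound}) and (\ref{Djump}) did not use balance. Consider the vector-valued test functions
\[
Y_a=y_a+\theta_ah(z-y_a)-\frac{v_a}{\kappa}\sum_{c\ne a}D_{ac}.
\]
At a contact with $a$, the first two terms jump by $\theta_a\beta=kv_a$, and the last by $-(k-1)v_a+O(1/L)$. At any other contact, they jump by $O(L^{-2})$ and $v_a+O(1/L)$. So in every case $\J Y_a=v_a+O(1/L)$. Let $\gamma=\min_{a\ne b}|v_a-v_b|>0$, and fix $L$ so that this error is at most $\gamma/10$.

After $j$ steps all gaps are $O(N+j)$, so $\bar Y_a=y_a+O(\log(N+j))$. Hence the martingale part $M_a(j)$ of $\bar Y_a$ along the stopped chain has increments $O(\log(N+j))$. Azuma's inequality, applied to each coordinate, gives $c_3>0$ with
\[
P\Big\{|M_a(j)|>\frac{\gamma(N+j)}{10}\text{ for some }a,j\Big\}\le C\sum_{j\ge0}\exp\Big(-\frac{c_3(N+j)}{\log^2(N+j)}\Big).
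\]
The right side tends to 0 as $N\to\infty$. Outside this event and for large $N$, Lemma \ref{lem:test} shows that
\[
|y_a-(N+j)v_a|\le\gamma(N+j)/4
\]
at every step $j$ up to and including the stopping step. All gaps are then at least $\gamma(N+j)/2>L$. The chain is therefore never stopped, and it escapes.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:crit}.}
Suppose first that $\E\xi=0$ and $d\le2$. For $d=1$ the claim follows from Corollary \ref{cor:n} and Lemma \ref{lem:pot}(c). For $d=2$ it follows from Theorem \ref{thm:bal}, and from Proposition \ref{prop:plane} with sizes 1 and 2.

In the remaining cases, start agent 1 at the origin and two clusters at $Nu$ and $2Nu$, where $u$ is a unit vector. It suffices to show that for large $N$ the walk $S_t$ misses both confidence balls with positive probability. If $\E\xi\ne0$, take $u$ opposite to $\E\xi$. Then $\sup_tS_t\cdot u<\infty$ a.s., which is enough. If $\E\xi=0$ and $d\ge3$, the density of $S_t$ is $O(t^{-d/2})$ by (\ref{edge}) below. Dominated convergence then gives $\sum_tP\{S_t\in y+B\}\to0$ as $|y|\to\infty$. \hfill$\Box$

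\section{Examples}\label{sec:ex}

Let $\epsilon=1$. Theorem \ref{thm:bal} covers every nondegenerate centered Gaussian law on the line or in the plane. It also covers the uniform law on a centered interval, disc or square of any size.

For skewed zero-mean noise, the sign of the bias can often be read from $\beta=\E[h(\xi)-\xi;\,\xi\notin B]$. On the line, $|h|\le1$ gives
\begin{equation}\label{betalow}
\beta\ge\E(-1-\xi)^+-\E[\xi+1;\,\xi>1].
\end{equation}
Take $\xi=\delta(1-X)$, where $X$ is a standard exponential variable. If $0<\delta\le1$, then $\xi\le1$, and the regular agents of every group reach exact consensus. If $1<\delta\le1.05$, both $\kappa_\pm$ are positive, and
\[
\beta\ge\delta\exp(-1-1/\delta)-(\delta+1)(1-1/\delta)>0.13-0.1>0 .
\]
By Corollary \ref{cor:n}, every sufficiently large group then has initial states from which it stays divided with positive probability.

Bounded zero-mean noise can fail as soon as its bound $\delta$ exceeds 1. On the line, spread a small mass uniformly over $(-\delta,-1)$ and a much smaller mass over $(1,\delta)$, so that the right side of (\ref{betalow}) is positive. In the plane, spread a small mass over the part of the disc of radius $\delta$ where the first coordinate is below $-1$; the first coordinate of $\beta$ is then positive. In both cases, put the remaining mass uniformly on a ball of radius $1/2$, shifted slightly from the origin to make the mean zero.

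\section{Conclusions}\label{sec:con}

For noise satisfying (\ref{ass}), we have determined when one noisy agent unites all the other agents of every HK system in $\R^d$. On the line and in the plane, symmetric noise of any strength does so, and the resulting agreement is exact. Once the noise can exceed the confidence threshold, mean zero is no longer sufficient, and the return bias enters the criterion. For zero-mean noise on the line, the divisions that can last are exactly those given by (\ref{pers}). We have not determined whether clusters of equal size can survive under unbalanced noise in the plane. The tail of $T$ under strong noise, and the combination of strong noise with the leader strategy of \cite{SCY}, are also not treated here.

\appendix
\section{Proof of Lemma \ref{lem:red}}

We use the energy $\mathcal E(x)=\sum_{i,j}\min(|x_i-x_j|^2,1)\in[0,n^2]$. It satisfies \cite{RMF,EB}
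\[
\mathcal E(x)-\mathcal E(\Phi(x))\ge4\sum_i|\Phi_i(x)-x_i|^2 .
\]
Call $x$ \emph{calm} if no two agents are at a distance in $(1/4,1]$. In a calm state, each component of the neighbor graph is a clique of diameter at most $1/4$, and $\Phi$ collapses it to its centroid.

If $x$ is not calm, take a component with an edge longer than $1/4$, and an agent $o$ in it. Summing over $i$ in this component,
\[
\frac18\le\sum_i\sum_{j\in\mathcal N_i}|x_i-x_j|^2=-2\sum_i|\mathcal N_i|\,(x_i-x_o)\cdot(\Phi_i(x)-x_i)\le2n^3\max_i|\Phi_i(x)-x_i| .
\]
Hence, with $c_0=1/(64n^6)$,
\begin{equation}\label{drop}
\mathcal E(\Phi(x))\le\mathcal E(x)-c_0\quad\text{if $x$ is not calm.}
\end{equation}

\begin{lem}\label{lem:merge}
For every $r_0$ there are $M$ and $q>0$ with the following property. From any state in which agent 1 is within distance $r_0$ of two different clusters, some two clusters merge within $M$ steps with probability at least $q$.
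\end{lem}
\begin{proof}
Choose agents $i_1,i_2$, one from each of the two clusters. Let $Z(t)$ be the diameter of $\{x_1(t),x_{i_1}(t),x_{i_2}(t)\}$, so that $Z(0)\le2r_0$. The \emph{target} at time $t$ is the first of $i_1,i_2$ that is not a neighbor of agent 1. Let $u(t)$ be the unit vector from $\Phi_1(x(t))$ toward the target, or a fixed unit vector if this is undefined. For small $\eta\le1/10$ and $M=\lceil\eta^{-2}\rceil$, the event
\[
|\xi(t+1)-\eta u(t)|\le\eta/4\qquad\text{for all }0\le t<M
\]
has probability at least some $q(\eta)>0$, by (\ref{ass}). Suppose that it occurs and that no clusters merge by time $M$. We derive a contradiction when $\eta$ is small in terms of $n$ and $r_0$.

Let $x(t)$ be calm, with $t<M$. As there is no merger, each component contains at most one cluster. So the target exists, and only the component $\mathcal C$ of agent 1 moves. Its members move by less than $1/2$. If $x(t+1)$ is also calm, they therefore remain more than 1 away from all other agents, and the components are unchanged.

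In that case, in the state $\Phi(x(t))$ every agent either coincides with agent 1 or is more than 1 away from it. This is clear if $\mathcal C=\{1\}$. Otherwise it holds because $\Phi_1(x(t))$ is the opinion at time $t+1$ of the regular members of $\mathcal C$. A step between two calm states thus raises the energy by at most $2n|\xi(t+1)|^2\le4n\eta^2$. In any other step, the noise raises it by at most $5n\eta$. If $N$ of the times in $[0,M)$ are not calm, (\ref{drop}) gives
\[
0\le n^2-c_0N+5n\eta(2N+1)+4n\eta^2M .
\]
For small $\eta$, this bounds $N$ by a constant $N_0(n)$.

Now consider a maximal run $[t_0,t_1]$ of calm times in $[0,M)$. During the run, $\mathcal C$ and the target are fixed, and the target does not move. The centroid of $\mathcal C$ moves by $\xi(t+1)/|\mathcal C|$ in each step. Its distance from the target starts below $Z(t_0)+1$ and is always at least $3/4$, so it decreases by at least $3\eta/(4n)$ per step. Consequently
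\[
t_1-t_0\le2n(Z(t_0)+1)/\eta,\qquad Z(t_1+1)\le2Z(t_0)+4 .
\]
A step from a state that is not calm increases $Z$ by at most 3. There are at most $N_0$ such steps and at most $N_0+1$ runs. Hence $M\le C(n,r_0)/\eta$, which is false for small $\eta$.
\end{proof}

\noindent\emph{Proof of Lemma \ref{lem:red}.}
(a) There are at most $n-2$ mergers. Apply Lemma \ref{lem:merge} and the conditional Borel-Cantelli lemma along each residue class of times modulo $M$. For each $r_0$, a.s.\ agent 1 is within $r_0$ of two different clusters only finitely often. Thus, a.s.\ on $\{T=\infty\}$,
\begin{equation}\label{second}
\text{the distance from agent 1 to the second nearest cluster tends to }\infty .
\end{equation}

Consider times after the last merger and after this distance has permanently exceeded 5. A cluster that neighbors agent 1 is more than 4 away from all others. After the step it is more than 2 away from them, whether or not agent 1 is counted in its average. The energy of the regular agents alone therefore changes exactly as under a noise-free HK step among them. By (\ref{drop}), their configuration is eventually always calm. From then on, two clusters within distance 1 would lie in a clique with no neighbor of agent 1, and would merge. So eventually all clusters are more than 1 apart, and they move only at contacts.

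Between contacts, agent 1 performs a recurrent random walk. There are thus infinitely many contacts, and some cluster is active. The gap $G_{ab}$ changes only at contacts with $a$ or $b$, and by at most $1/2$ each time. If $a$ is active, (\ref{second}) gives $G_{ab}\to\infty$.

(b) Every pair in $I'$ contains an active cluster, so by (a) all gaps within $I'$ diverge on the given event. Hence there is a deterministic time $t$ such that, with positive probability, all of the following hold: the given event occurs; there is a contact at time $t$; and from $t$ on, clusters move only at contacts, only clusters of $I$ are contacted, one at a time, and all gaps within $I'$ exceed $L$. On this event, the clusters of $I'$ follow their own contact chain, started from a state determined by $x(t)$ and driven by $\xi(t+1),\xi(t+2),\dots$. These noises are independent of $x(t)$, so conditioning on $x(t)$ proves the claim. \hfill$\Box$

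\section{Proof of Lemma \ref{lem:pot}}

Let $p_t$ be the density of $S_t$. By (\ref{ass}), $\xi$ has a finite fifth moment, a positive definite covariance matrix and a square-integrable characteristic function. For such a law with mean zero, the local Edgeworth expansion \cite[Theorem 19.2]{BR} gives, in any dimension and uniformly in $x$ and large $t$,
\begin{equation}\label{edge}
p_t(x)=\sum_{j=0}^2t^{-(d+j)/2}\psi_j(x/\sqrt t)+O\big(t^{-(d+3)/2}\langle x/\sqrt t\rangle^{-5}\big).
\end{equation}
Here $\psi_0$ is the centered Gaussian density with the covariance of $\xi$, each $\psi_j$ is a polynomial times $\psi_0$, and $\psi_1$ is odd. The estimate extends to all $t\ge1$, because the tail bound in (\ref{ass}) is preserved by convolution, up to a constant.

\emph{The potential kernel.} For $d\le2$ define
\[
\mathfrak a(x)=\sum_{t\ge1}\big(t^{-d/2}\psi_0(0)-p_t(x)\big).
\]
We have $|\psi_0(0)-\psi_0(u)|\le C\min(1,|u|^2)$ and $|\psi_1(u)|\le C|u|$. So the absolute values of the terms have sum at most $C\langle x\rangle$. Splitting the sum at $t=|x|^2$ shows that
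\begin{equation}\label{sum}
\sum_{t\ge1}t^{-\alpha}\langle x/\sqrt t\rangle^{-5}\le C_\alpha\langle x\rangle^{2-2\alpha},\qquad1<\alpha\le3 .
\end{equation}
In particular, the remainders in (\ref{edge}) contribute $O(\langle x\rangle^{-2})$ to $\mathfrak a(x)$.

Let $d=2$. Differentiate the smooth terms of (\ref{edge}) once and twice, and use (\ref{sum}) with $\alpha=3/2$ and $\alpha=2$. This gives
\begin{equation}\label{a2}
|\Delta_w\mathfrak a(x)|\le C\langle x\rangle^{-1},\qquad|\Delta_v\Delta_w\mathfrak a(x)|\le C\langle x\rangle^{-2}.
\end{equation}
Also $\mathfrak a(x)=\sum_tt^{-1}(\psi_0(0)-\psi_0(x/\sqrt t))+O(1)$, which tends to infinity with $|x|$ by Fatou's lemma.

Let $d=1$ and $\sigma^2=\E\xi^2$. The $x$-derivative of the $j$th smooth term is $g_j(t)=t^{-1-j/2}\psi_j'(x/\sqrt t)$. For $|x|\ge1$, scaling gives
\[
\Big|\sum_{t\ge1}g_j(t)-\int_0^\infty g_j(t)\,dt\Big|\le\int_0^\infty|g_j'(t)|\,dt=O(|x|^{-2-j})
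\]
and
\[
\int_0^\infty g_j(t)\,dt=2|x|^{-j}\int_0^\infty u^{j-1}\psi_j'(u\sgn x)\,du .
\]
The last expression equals $-\sigma^{-2}\sgn x$ for $j=0$. It vanishes for $j=1$, since $\psi_1(0)=0$, and it is $O(x^{-2})$ for $j=2$. Therefore
\begin{equation}\label{a1}
\Delta_w\mathfrak a(x)=\sigma^{-2}w\sgn x+O(\langle x\rangle^{-2}).
\end{equation}
It follows that $\mathfrak a(x)=\sigma^{-2}|x|+O(1)$, and that the second bound in (\ref{a2}) also holds for $d=1$.

For a bounded function $\rho$ supported in $B$, put
\[
K\rho(r)=-\rho(r)+\int\rho(v)\,\mathfrak a(v-r)\,dv=\lim_{N\to\infty}\Big(b_N\int\rho-\sum_{t=0}^N\Pi^t\rho(r)\Big),
\]
where $b_N=\psi_0(0)\sum_{t=1}^Nt^{-d/2}\to\infty$. By dominated convergence, $\Pi K\rho-K\rho=\rho$.

\emph{Part (a).} Let $|f|\le1$ on $B$, and put $\varphi(r)=\int f\,d\nu_r$ and $\rho=\Pi\varphi-\varphi$. Then $\rho$ is supported in $B$ and $|\rho|\le2$. The sums $\sum_{t=0}^N\Pi^t\rho=\Pi^{N+1}\varphi-\varphi$ are bounded and $K\rho$ is finite, so $\int\rho=0$. Hence $\varphi=K\rho+\lim_N\Pi^N\varphi$. This limit is constant, because $\|p_N(\cdot-r)-p_N\|_{L^1}\to0$ by (\ref{edge}). For $|r|>2$ we obtain
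\[
\Delta_w\varphi(r)=\int_B\rho(v)\,\Delta_v\Delta_{-w}\mathfrak a(-r)\,dv=O(\langle r\rangle^{-2}),
\]
uniformly in $f$. This is the first claim. Summing it along rays gives the limit $\pi(r)$ and its rate. For $d=2$, summing along circles of large radius shows that the limit does not depend on the direction.

\emph{Parts (b) and (c).} Let $\chi$ be the uniform probability density on $B$, and put
\[
A(r)=K\chi(r)-\int K\chi\,d\nu_r .
\]
This function is zero on $B$ and harmonic off $B$. For $d=1$, so are
\[
A_\pm(r)=\tfrac12\big(\sigma^2A(r)\pm(r-h(r))\big)=r^\pm+O(1).
\]
The stated difference estimates follow from (\ref{a2}), (\ref{a1}) and part (a). Each of $A$ and $A_\pm$ is bounded below and is a martingale along the walk stopped in $B$. By Fatou's lemma, each is nonnegative. The martingale property also gives
\begin{equation}\label{kap}
\Pi f(0)=\E[f(S_t);\tau>t]\qquad\text{for }t\ge1\text{ and }f\in\{A,A_+,A_-\}.
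\end{equation}

Let $d=2$ and $P\{|\xi|>1\}>0$. There is a unit vector $u$ with $P\{\xi\cdot u>1\}>0$. So for every $t$, with positive probability $\tau>t$ and $|S_t|>t$. Since $A(r)\to\infty$ as $|r|\to\infty$, (\ref{kap}) gives $\kappa>0$.

Let $d=1$. Since $P\{\tau>t\}\to0$, (\ref{kap}) shows that the limits $\kappa_\pm$ exist and equal $\Pi A_\pm(0)$. The identity $A_+-A_-=r-h(r)$ gives $\kappa_+-\kappa_-=-\beta$. It also gives $A_+(r)\ge r-1>0$ for $r>1$, so $\kappa_+>0$ if $P\{\xi>1\}>0$. If instead $\xi\le1$ a.s., the walk cannot jump over $B$ from the left. Then $S_t<-1$ for $1\le t<\tau$, and $\kappa_+=0$. The case of $\kappa_-$ is symmetric. \hfill$\Box$

\end{document}
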